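# Bayes minimax estimators of the mean of scale mixtures of normals and other spherically symmetric distributions with finite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of a location vector in dimension $p\ge3$ under quadratic loss. Let the sampling distribution be a variance mixture of normals whose mixing variable $V$ is arbitrary with finite mean. Let the prior be a variance mixture whose mixing function has monotone likelihood ratio, is small enough near zero, and behaves like $t^\beta$ at infinity, with $\beta<p/2-1$. For $\beta\notin\{-1,1-p/2\}$, we prove that the Bayes estimator is minimax for all large prior scales if and only if $\beta>1-p/2$ and $P(V>v)=O(v^\beta)$. This improves the main theorem of Fourdrinier, Kortbi and Strawderman [J. Multivariate Anal. 99 (2008) 74–93]. It also corrects that theorem, since we show that proper priors require a scale condition. We further prove that, for $p\ge5$, every spherically symmetric density with finite variance admits a proper Bayes minimax estimator. For $p=3,4$, no such estimator exists when the sampling distribution and the prior are both variance mixtures. Finally, we remove the assumption that $r(w)/w$ is monotone from Strawderman's 1974 minimaxity theorem for variance mixtures.

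*AMS subject classification:* primary 62C20; 62C15; 62C10

*Keywords:* Minimax estimators; Proper Bayes estimators; Variance mixtures of normals; Spherical symmetry; Quadratic loss

## 1. Introduction

This paper asks which priors give minimax Bayes estimators of a location vector under quadratic loss when the errors are not normal. The usual estimator $X$ is minimax, but it is inadmissible for $p\ge3$ (Stein [14], Brown [5]). For normal errors, Strawderman [16] found proper Bayes minimax estimators for $p\ge5$, and he showed in [17] that no spherically symmetric ones exist for $p\le4$. Fourdrinier et al. [11] obtained large classes of such estimators.

For non-normal errors, the minimaxity criteria of Strawderman [18] and Berger [2] have been the main tools; see the survey [4]. Maruyama [12] applied them to proper and generalized Bayes estimators for variance mixtures of normals whose mixing density has monotone likelihood ratio (MLR). Generalized Bayes minimax estimators for other subclasses of spherically symmetric distributions appear in [9,10,13].

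The closest work is that of Fourdrinier, Kortbi and Strawderman [8]. They assume that the mixing variable $V$ has an MLR density, with $E[V]$ and $E[V^{-p/2}]$ finite. Their prior has an MLR mixing function $h$ of order $t^\beta$ at infinity. Their main result, Theorem 3.1 of [8], asserts minimaxity when
$$
\beta\ \ge\ -(p-2)\left[\frac{E[V^{1-p/2}]}{E[V]\,E[V^{-p/2}]}-\frac12\right].\tag{1.1}
$$
This range contains proper priors ($\beta<-1$) only when $V$ is fairly concentrated. For example, Student $t$ errors must have more than 18 degrees of freedom. Moreover, (1.1) ignores the scale of the prior, and Proposition 3.1 below shows that the assertion is false for proper priors of small scale.

We obtain three improvements.

1. Theorem 3.1 assumes of the sampling mixture only that $E[V]<\infty$. For MLR functions $h$ that are small enough near zero, and for large prior scale, it replaces (1.1) by $\beta>1-p/2$ and $P(V>v)=O(v^\beta)$. These conditions are necessary and sufficient when $\beta\notin\{-1,1-p/2\}$.
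2. Theorem 3.2 gives a proper Bayes minimax estimator for every spherically symmetric density with finite variance in dimension $p\ge5$. To our knowledge this is new even for variance mixtures. For each variance mixture, $p\ge5$ is also necessary within the class of variance mixture priors.
3. Theorem 3.3 keeps both MLR assumptions of [8], takes $\beta\ge0$, and holds at every scale. It gives the wider range of Theorem 3.2 of [8] without the extra likelihood ratio hypothesis of that theorem.

The first two results make the approximation $\delta_\pi(x)\approx x+E[V]\nabla\log\pi(x)$ uniform in $x$, together with its divergence. This approximation underlies Brown's heuristic [6], and Maruyama and Takemura [13] justified it for large $\|x\|$ under polynomial tail bounds. The use of a large scale constant goes back to [14], and rescaled priors are used for normal errors in [3,11]. For general spherical errors we also adjust the prior by a fixed point argument. That step borrows the local inversion of a convolution from the usual proof of Wiener's lemma.

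Section 2 gives the form of the estimators and of their risks. The main results are in Section 3, examples in Section 4 and concluding remarks in Section 5. The longer proofs are in the Appendix.

## 2. General expression of Bayes estimators

Throughout, $p\ge3$ and $X=\theta+Z$, where $Z$ has a known spherically symmetric density $f$ on $\mathbb R^p$ and $E\|Z\|^2=p\mu<\infty$. We write $Z=\sqrt V\,\xi$, where $V>0$ has distribution $G$ and is independent of $\xi$. There are two models.

- **(M)** $\xi\sim N(0,I_p)$, so that $f$ is a variance mixture of normals.
- **(S)** $\xi$ is uniform on the sphere of radius $\sqrt p$. Every spherically symmetric $f$ has this form, with $V=\|Z\|^2/p$.

In both models $E[V]=\mu$. The risk is $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Since $X$ is minimax with constant risk, $\delta$ is minimax exactly when $R(\cdot,\delta)\le p\mu$.

Let $\xi^*$ be independent of $V$, standard normal in (M), and uniform on the ball of radius $\sqrt p$ in (S). Define a radial probability density $F$ by
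$$
F*u(x)=\mu^{-1}E\big[V\,u(x+\sqrt V\xi^*)\big].
$$
For bounded $C^1$ functions $u$ with bounded gradient, integration by parts given $V$ yields $E[Z\,u(x+Z)]=\mu\,F*\nabla u(x)$. Two standard formulas follow (see [4,13]). If the prior density $\pi$ is a positive function of this kind, its Bayes estimator is
$$
\delta_\pi(x)=x+\mu\frac{\nabla M(x)}{m(x)},\qquad m=f*\pi,\quad M=F*\pi.\tag{2.1}
$$
If $\gamma$ is a bounded $C^1$ vector field with bounded derivatives, then
$$
R(\theta,X+\mu\gamma(X))-p\mu=\mu^2\big\{2F*\operatorname{div}\gamma+f*\|\gamma\|^2\big\}(\theta).\tag{2.2}
$$

Let $\phi_t$ be the $N(0,tI_p)$ density. A variance mixture prior is a prior of the form
$$
\pi_h(\theta)=\int_0^\infty\phi_t(\theta)h(t)\,dt,\qquad h\ge0,\quad 0<\int_0^\infty(1+t)^{-p/2}h(t)\,dt<\infty.\tag{2.3}
$$
In model (M), formula (2.1) holds for every such prior when $x\ne0$. It becomes
$$
\delta_h(x)=\Big(1-\frac{r(w)}w\Big)x,\qquad w=\|x\|^2,\qquad r(w)=w\,E_w\Big[\frac V{V+T}\Big].\tag{2.4}
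$$
Here $E_w$ refers to the law of $(V,T)$ proportional to $\phi_{v+t}(x)h(t)\,dt\,dG(v)$. In particular, $0\le r(w)\le w$.

Strawderman [18] proved the next theorem under the additional assumption that $r(w)/w$ is non-increasing. Berger [2] avoided that assumption, at the price of the smaller bound $2(p-2)E[V^{1-p/2}]/E[V^{-p/2}]$.

**Theorem 2.1.** *In model (M), let $E[V^{-1}]<\infty$. Let $r$ be non-decreasing and locally absolutely continuous on $(0,\infty)$, with $0\le r\le2(p-2)/E[V^{-1}]$. Then $\{1-r(\|X\|^2)/\|X\|^2\}X$ is minimax.*

The proof is in the Appendix.

## 3. Minimax Bayes estimators

As in [8], a function $h\ge0$ has MLR, as a scale family, if
$$
h(s_1t_1)h(s_2t_2)\le h(s_1t_2)h(s_2t_1)\qquad\text{for }0<s_1\le s_2,\ 0<t_1\le t_2.\tag{3.1}
$$
For absolutely continuous $h$, this makes $th'(t)/h(t)$ non-increasing where $h>0$. The tail condition of [8] is
$$
\lim_{t\to\infty}t^{-\beta}h(t)=c_h\in(0,\infty),\qquad\beta<p/2-1.\tag{3.2}
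$$
Both conditions are preserved when $h$ is replaced by $h_\sigma(t)=h(t/\sigma)$. Minimaxity is not.

**Proposition 3.1.** *In model (M), if $h$ is integrable, then $\delta_{h_\sigma}$ fails to be minimax for all sufficiently small $\sigma$.*

**Proof.** Let $T$ have density proportional to $h$ and be independent of $V$. For $x\neq0$, bounded convergence gives
$$
\delta_{h_\sigma}(x)=x\,\frac{E[\sigma T(V+\sigma T)^{-1}\phi_{V+\sigma T}(x)]}{E[\phi_{V+\sigma T}(x)]}\to0\qquad(\sigma\to0).
$$
By Fatou's lemma, $\liminf_{\sigma\to0}R(\theta,\delta_{h_\sigma})\ge\|\theta\|^2$. Take $\|\theta\|^2>p\mu$. □

For instance, take $p=8$, Student errors with 26 degrees of freedom, and $h_\sigma(t)\propto t^{-3/2}e^{-\sigma/t}$. The hypotheses of Theorem 3.1 of [8] hold for every $\sigma$, but its conclusion fails for small $\sigma$. The gap is in the proof of Lemma 3.1 of [8]. There $th'(t)/\{(1-\lambda)h(t)\}$ is treated as non-decreasing in $\lambda$, which is true only where $h'\ge0$. We use no result of [8] in our proofs.

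We now give a criterion that accounts for scale. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and let $B_\rho$ be the centered ball of radius $\rho$. For a radial function $u$, write $u(\rho)$ for its value on $\|x\|=\rho$.

Call $\pi$ *regular with constants $A,a>0$* if it is positive, radial and $C^3$, decreases to zero as $\|x\|$ increases, and satisfies, with $\gamma_0=\nabla\log\pi$,
$$
\|D^j\pi(x)\|\le A\langle x\rangle^{-j}\pi(x),\qquad j=1,2,3,\tag{3.3}
$$
$$
2\operatorname{div}\gamma_0(x)+\|\gamma_0(x)\|^2\le-a\langle x\rangle^{-2}.\tag{3.4}
$$
The left side of (3.4) equals $4\Delta\sqrt\pi/\sqrt\pi$. Thus (3.4) is a strict form of Stein's condition [15], imposed on the prior. Set
$$
\omega(s)=\min(s,1/s)^{p/2},\qquad\Omega(y)=E[(1+V/\mu)\,\omega(V/y)],\qquad\Pi(\rho)=\int_{B_\rho}\pi,
$$
$$
\eta(\pi,\sigma)=E\big[(1+V/\mu)\min(1,\sqrt{V/\sigma})\big]+\sup_{\rho\ge1}\frac{\Pi(\rho)}{\rho^p\pi(\rho)}\,\Omega(\sigma\rho^2).\tag{3.5}
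$$
The first term compares the size of the errors with the prior scale. The second controls the possibility that a distant observation comes from the center of the prior through a large error.

**Lemma 3.1.** *There are $\eta_0,C>0$, depending only on $p,A,a$, with the following property. Let $\pi$ be regular with constants $A,a$, let $\sigma\ge\mu$, and suppose that $\eta=\eta(\pi,\sigma)\le\eta_0$.*

*(a) In model (M), the Bayes estimator $\delta$ for the prior $\pi(\theta/\sqrt\sigma)$ satisfies*
$$
R(\theta,\delta)\le p\mu-\frac{a\mu^2}{2(\sigma+\|\theta\|^2)}\qquad\text{for all }\theta.\tag{3.6}
$$

*(b) In model (S), there is a smooth radial $\tilde\pi$ with $|\tilde\pi/\pi-1|\le C\sqrt\eta\le1/2$ such that the Bayes estimator for $\tilde\pi(\theta/\sqrt\sigma)$ satisfies (3.6).*

The next lemma verifies these hypotheses for MLR priors.

**Lemma 3.2.** *Let $h$ satisfy (3.1), (3.2) with $\beta>1-p/2$, and*
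$$
\int_0^1t^{-(p+3)/2}h(t)\,dt<\infty.\tag{3.7}
$$
*Then $\pi_h$ is regular. Suppose also that*
$$
P(V>v)=O(v^\beta)\qquad(v\to\infty),\tag{3.8}
$$
*and, if $\beta=-1$, that $E[V\log^+V]<\infty$. Then $\eta(\pi_h,\sigma)\to0$ as $\sigma\to\infty$.*

In the other direction, minimaxity limits how fast the prior can decay.

**Lemma 3.3.** *In model (M), let $\pi_h$ be any prior (2.3) for which $\delta_h$ is minimax.*

*(a) There is $c>0$ such that $M(\rho)\ge c\rho^{-2(p-2)}$ for $\rho\ge1$.*

*(b) If $h$ satisfies (3.2), then $\beta\ge1-p/2$ and (3.8) holds.*

The three lemmas are proved in the Appendix. They give our first main result.

**Theorem 3.1.** *Consider model (M), with any mixing distribution of finite mean. Let $h$ satisfy (3.1), (3.2) and (3.7).*

*(a) Suppose that $\beta>1-p/2$ and that (3.8) holds. If $\beta=-1$, suppose also that $E[V\log^+V]<\infty$. Then, for all sufficiently large $\sigma$, $\delta_{h_\sigma}$ is minimax and satisfies (3.6) with a constant $a=a(p,h)>0$.*

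*(b) If $\delta_{h_\sigma}$ is minimax for some $\sigma$, then $\beta\ge1-p/2$ and (3.8) holds.*

*In particular, let $\beta\notin\{-1,1-p/2\}$. Then minimaxity for some $\sigma$ and minimaxity for all large $\sigma$ are both equivalent to*
$$
\beta>1-p/2\quad\text{and}\quad P(V>v)=O(v^\beta).
$$

**Proof.** Since $\pi_{h_\sigma}(\theta)\propto\pi_h(\theta/\sqrt\sigma)$, part (a) follows from Lemmas 3.1(a) and 3.2. Part (b) is Lemma 3.3(b) applied to $h_\sigma$. □

Condition (3.8) is automatic for $\beta\ge-1$, by Markov's inequality. Any mixing function satisfying (3.1) and (3.2) can be made to satisfy (3.7) on multiplying it by $e^{-1/t}$, which preserves both conditions and the value of $\beta$. By Lemma 3.1(b), part (a) extends to model (S) once the prior is multiplied by a factor that tends uniformly to 1 as $\sigma\to\infty$.

A finite mean does not imply (3.8) for any $\beta<-1$. To obtain a proper prior in every case, we adapt its tail to $G$. Put
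$$
L(y)=E\left[\Big(1+\frac V\mu\Big)\frac{(yV)^{1/4}}{\sqrt y+\sqrt V}\right],\qquad\pi^*_\sigma(\theta)=\frac{L(\sigma+\|\theta\|^2)}{(\sigma+\|\theta\|^2)^{p/2}}.\tag{3.9}
$$

**Theorem 3.2.** *Let $p\ge3$ and $E\|Z\|^2<\infty$.*

*(a) In model (M), a proper prior of the form (2.3) with a minimax Bayes estimator exists if and only if $p\ge5$. For $p\ge5$, $\pi_\sigma^*$ is such a prior for all large $\sigma$.*

*(b) For $p\ge5$ and every spherically symmetric density $f$, there is a proper, smooth, positive, spherically symmetric prior with a minimax Bayes estimator.*

*The estimators constructed in (a) and (b) are admissible and satisfy (3.6) with $a=1$.*

**Proof.** Let $p\ge5$ and $\kappa(s)=\frac12\operatorname{sech}(\frac14\log s)$, so that $L(y)=E[(1+V/\mu)\kappa(y/V)]$. With $\partial=y\,d/dy$, elementary properties of $\kappa$ give
$$
|\partial L|\le\frac L4,\quad|\partial^2L|\le\frac L{16},\quad|\partial^3L|\le L,\quad\Omega\le2L,\quad\int_0^\infty L(y)\frac{dy}y=2\int_0^\infty\kappa(s)\frac{ds}s<\infty.
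$$
Put $y=\langle x\rangle^2$ and $\pi(x)=y^{-p/2}L(\sigma y)$, so that $\pi(\theta/\sqrt\sigma)\propto\pi_\sigma^*(\theta)$. Then (3.3) holds with $A$ depending only on $p$.

We have $\gamma_0=-kx/y$, where $k=p-2(\partial L/L)(\sigma y)$ satisfies $|k-p|\le1/2$ and $\partial k\ge-1/8$. Hence $\pi$ decreases to zero, and
$$
2\operatorname{div}\gamma_0+\|\gamma_0\|^2=-\frac{2pk}y+(k^2+4k-4\partial k)\frac{\|x\|^2}{y^2}\le\frac{1/2-k(2p-4-k)}y\le-\frac1y.
$$
Thus $\pi$ is regular, with constants that do not depend on $\sigma$.

For $\rho\ge1$ we have $\rho^p\pi(\rho)\ge cL(\sigma\rho^2)\ge c\,\Omega(\sigma\rho^2)/2$, with $c=c(p)>0$. So the second term of (3.5) is at most
$$
C\int\pi\le C'\int_\sigma^\infty L(y)\frac{dy}y.
$$
This shows that $\pi$ is proper and that this term tends to zero as $\sigma\to\infty$. The first term of (3.5) tends to zero by dominated convergence. Lemma 3.1 now gives (3.6) in both models. The Bayes risk is finite and $m>0$ everywhere, so the Bayes estimator is unique up to Lebesgue null sets. It is therefore admissible.

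Next, $y^{-p/2}L(y)$ is the product of $y^{1/4-p/2}$ and $E[(1+V/\mu)V^{1/4}/(\sqrt y+\sqrt V)]$. The first factor is the Laplace transform of a non-negative function, and the second is completely monotone. By Bernstein's theorem, the product is the Laplace transform of a non-negative function. Hence $\pi^*_\sigma$ has the form (2.3).

Finally, if $\pi_h$ is proper then $M$ is integrable. If $\delta_h$ is also minimax, Lemma 3.3(a) forces $2(p-2)>p$, that is, $p\ge5$. □

When $\beta\ge0$ and both mixing functions have MLR, the scale plays no role. In that case the monotonicity argument of [8], which follows [12], is valid. We give it in the Appendix for completeness.

**Lemma 3.4.** *In model (M), let $G$ have an MLR density $g$. Let $h$ be locally absolutely continuous and satisfy (3.1) and (3.2) with $\beta\ge0$. Then the function $r$ in (2.4) is non-decreasing, with limit $(p-2-2\beta)\mu$.*

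**Theorem 3.3.** *Under the assumptions of Lemma 3.4, $\delta_h$ is minimax provided that $E[V^{-1}]<\infty$ and*
$$
\beta\ge-(p-2)\left[\frac1{E[V]\,E[V^{-1}]}-\frac12\right].\tag{3.10}
$$

**Proof.** By Lemma 3.4, (3.10) says that $\sup r\le2(p-2)/E[V^{-1}]$. Apply Theorem 2.1. □

By the covariance inequality, the lower bound in (3.10) is strictly smaller than that in (1.1). So for $\beta\ge0$, Theorem 3.3 contains both Theorems 3.1 and 3.2 of [8].

## 4. Examples

**Example 4.1.** *Inverse gamma.* Let the errors be Student $t$ with $n_0>2$ degrees of freedom, so that $P(V>v)$ is of exact order $v^{-n_0/2}$. A Student prior with $n>0$ degrees of freedom has $h(t)=t^{-n/2-1}e^{-1/t}$, up to scale. For $n\ne p-4$, Theorem 3.1 shows that its Bayes estimator is minimax at all large scales if and only if
$$
n<p-4\qquad\text{and}\qquad n\le n_0-2.
$$
Such an $n$ exists whenever $p\ge5$ and $n_0>2$. By contrast, (1.1) admits a positive $n$ only if $n_0>2+p^2/(p-4)$, which means $n_0>27$ when $p=5$.

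Here $E[V]E[V^{-1}]=n_0/(n_0-2)$, so (3.10) holds for all $\beta\ge0$ as soon as $n_0\ge4$. At $\beta=0$, condition (1.1) requires $n_0\ge p+2$. For these errors, Theorem 3.2 of [8] applies only to $h(t)\propto t^\beta$.

**Example 4.2.** *Gamma and finite mixtures.* Suppose that $V$ is gamma with any shape $a_0>0$, or that it takes finitely many values. Then all positive moments of $V$ are finite, and Theorem 3.1(a) covers the whole range $1-p/2<\beta<p/2-1$. This includes the multivariate Laplace distribution ($a_0=1$) and contaminated normals. The former has $E[V^{-1}]=\infty$ and the latter have no mixing density, so the results of [8] cover neither.

**Example 4.3.** *Barely finite variance.* In model (M), suppose that $P(V>v)\sim1/(v\log^2v)$. Then $E[V]<\infty$, but (3.8) fails for every $\beta<-1$. By Lemma 3.3, no proper prior (2.3) satisfying (3.2) has a minimax Bayes estimator, at any scale or in any dimension. For $p\ge5$ and large $\sigma$, the proper prior (3.9) does have one.

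## 5. Conclusions

For spherically symmetric densities in dimension $p\ge5$, finite variance is enough for a proper Bayes minimax estimator to exist. For variance mixtures and the priors of Theorem 3.1, the critical exponent at large scale is $1-p/2$, as in the normal case. Apart from the two exceptional values of $\beta$, the sampling distribution restricts $\beta$ only through (3.8).

Some questions remain. We have not settled $\beta=1-p/2$, and at $\beta=-1$ our logarithmic moment condition is only shown to be sufficient. We have not evaluated $\eta_0$, so we give no numerical value for the required scale. The prior in Theorem 3.2(b) is defined by a convergent iteration and is not given in closed form. Non-existence for $p=3,4$ is proved only in model (M) and for priors of the form (2.3).

## Appendix A

The letters $C$ and $c$ denote positive constants that may change from line to line. For $0\le j\le3$ we use the elementary bounds
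$$
\|D^j\phi_v(z)\|\le Cv^{-j/2}\phi_v(z/\sqrt2),\qquad\sup_{\|z\|\ge\rho/2}\|D^j\phi_v(z)\|\le C\rho^{-p-j}\omega(v/\rho^2).\tag{A.1}
$$

**Proof of Theorem 2.1.** Let $W=\|X\|^2$ and $\Psi(v)=vE_\theta[r(W)/W\mid V=v]$. Baranchik's computation [1], applied given $V$, shows that the risk minus $p\mu$ equals
$$
E_\theta\Big[\frac{r^2(W)-2(p-2)Vr(W)}W-4Vr'(W)\Big]\le E\Big[\Big(\frac{\sup r}V-2(p-2)\Big)\Psi(V)\Big].
$$
As in [18], the covariance inequality makes the right side non-positive if $\Psi$ is non-decreasing. We show that monotonicity of $r$ alone ensures this.

Put $\lambda=\|\theta\|^2/(2v)$, $P_j=e^{-\lambda}\lambda^j/j!$, $P_{-1}=0$, $n_j=j+p/2-1$ and $r_j=E[r(v\chi^2_{2n_j})]$. The sequence $r_j$ is non-negative, non-decreasing and bounded. The Poisson representation of the non-central chi-square law gives $2\Psi=\sum_jP_jr_j/n_j$. Differentiating the densities with respect to $v$ gives
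$$
vr_j'=n_j(r_{j+1}-r_j),\qquad vP_j'=\lambda(P_j-P_{j-1}).
$$
Hence
$$
2v\Psi'(v)=\sum_{j\ge0}r_jd_j,\qquad d_j=(P_j-P_{j-1})\Big(\frac\lambda{n_j}-1\Big).
$$
Summation by parts gives
$$
s_i:=\sum_{j\ge i}d_j=P_{i-1}\Big(1-\frac\lambda{n_i}\Big)+\lambda\sum_{j\ge i}\frac{P_j}{n_jn_{j+1}}.
$$
Thus $s_i\ge0$ when $n_i\ge\lambda$. When $n_i<\lambda$ we have $i<\lambda$, so $P_i\ge P_{i-1}$ and $s_i-s_{i+1}=d_i\ge0$. By downward induction, every $s_i$ is non-negative. With $r_{-1}=0$, we conclude that $2v\Psi'=\sum_i(r_i-r_{i-1})s_i\ge0$. □

We now prepare the proof of Lemma 3.1. Replacing $X$ by $X/\sqrt\sigma$, we may assume that $\sigma=1$ and $\mu\le1$. We also assume $\eta\le1$. Until the end of that proof, constants depend only on $p,A,a$.

Let $\varpi$ denote either $\pi$ or $\langle\cdot\rangle^{-2}$. This function is radially decreasing, and $|(\log\varpi)'(\rho)|\le C/(1+\rho)$. Therefore
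$$
\varpi(x+z)\le C(1+\|z\|)^C\varpi(x),\qquad\varpi(y)\le C\varpi(x)\ \text{ if }\|y\|\ge\|x\|/4\text{ or }\|x\|\le1.\tag{A.2}
$$

**Lemma A1.** *Let $\psi$ be $f$ or $F$.*

*(i) In both models, if $u$ is $C^1$ and $|u|+\|\nabla u\|\le\varpi$, then $|\psi*u-u|\le C\eta\varpi$.*

*(ii) In model (M), $\|D^j(\psi*\pi-\pi)\|\le C\eta\langle x\rangle^{-j}\pi$ for $j=0,1,2$.*

**Proof.** (i) Fix $x$ and put $\rho=\|x\|$. Let $\chi$ be a fixed smooth function with $0\le\chi\le1$, equal to 1 on $B_{1/4}$ and to 0 outside $B_{1/2}$. Write $u=u_1+u_2$, where $u_2=\chi(\cdot/\rho)u$ if $\rho>1$, and $u_2=0$ otherwise.

Then $u_1=u$ near $x$. By (A.2), $|u_1|+\|\nabla u_1\|\le C\varpi(x)$ everywhere. Hence
$$
|\psi*u_1(x)-u(x)|\le C\varpi(x)\int\min(1,\|z\|)\psi(z)\,dz\le C\eta\varpi(x).
$$

Now let $\rho>1$ and $I=\int_{B_\rho}\varpi$. We have
$$
\rho^{-p}I\,\Omega(\rho^2)\le C\eta\varpi(x).
$$
For $\varpi=\pi$ this is immediate from (3.5). For $\varpi=\langle\cdot\rangle^{-2}$ it follows from (3.5) because $I\le C\rho^p\varpi(\rho)$ and $\Pi(\rho)\ge c\rho^p\pi(\rho)$. So it suffices to prove that $|\psi*u_2(x)|\le C\rho^{-p}I\,\Omega(\rho^2)$.

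Only displacements $z$ with $\rho/2\le\|z\|\le3\rho/2$ contribute. At such points the density of $\sqrt v\xi^*$ is at most $C\rho^{-p}\omega(v/\rho^2)$, by (A.1) in model (M) and by inspection in model (S). Averaging over $V$ settles $\psi=F$ in both models and $\psi=f$ in (M).

For $\psi=f$ in (S), consider a sphere centered at $x$ with radius $R=\sqrt{pv}\in[\rho/2,3\rho/2]$. A point of $B_{\rho/2}$ that is moved by at most $1/2$ stays in $B_\rho$, and $\varpi$ changes by a bounded factor. Comparing with the shell of radii $R$ and $R+1/2$, we see that the mean of $|u_2|$ over the sphere is at most $C\rho^{1-p}I$. Since $\mu\le1$ and $v$ is comparable to $\rho^2$, we have $\rho\le\rho^2\le C(v/\mu)\omega(v/\rho^2)$. Averaging over $V$ gives the required bound.

(ii) Use the same decomposition with $u=\pi$. By (3.3) and (A.2), both $D^ju_1$ and $D^{j+1}u_1$ are bounded everywhere by $C\langle x\rangle^{-j}\pi(x)$. So the estimate for $u_1$ applies to $D^ju_1$. For $u_2$, put the derivatives on the normal kernel. Then (A.1) gives $\|D^j(\psi*u_2)(x)\|\le C\rho^{-p-j}\Pi(\rho)\Omega(\rho^2)$. □

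**Lemma A2.** *Let $\gamma$ be a $C^1$ field with bounded derivatives such that*
$$
\langle x\rangle\|\gamma-\gamma_0\|+\langle x\rangle^2|\operatorname{div}\gamma-\operatorname{div}\gamma_0|\le\varepsilon\le1.
$$
*Then $R(\theta,X+\mu\gamma(X))\le p\mu+\mu^2\{-a+C(\varepsilon+\eta)\}\langle\theta\rangle^{-2}$.*

**Proof.** By (3.3), the functions $\operatorname{div}\gamma_0$, $\|\gamma_0\|^2$ and $\langle x\rangle^{-2}$, together with their gradients, are bounded by $C\langle x\rangle^{-2}$. By Lemma A1(i), convolution with $\psi$ changes the first two by at most $C\eta\langle x\rangle^{-2}$, and $\psi*\langle\cdot\rangle^{-2}\le C\langle x\rangle^{-2}$. The last bound shows that replacing $\gamma_0$ by $\gamma$ changes the braces in (2.2) by at most $C\varepsilon\langle\theta\rangle^{-2}$. Now apply (3.4). □

**Proof of Lemma 3.1.** (a) For $\gamma=\nabla M/m$ we have $\operatorname{div}\gamma=\Delta M/m-\nabla M\cdot\nabla m/m^2$. For small $\eta$, Lemma A1(ii) and (3.3) show that Lemma A2 applies with $\varepsilon=C\eta$. This gives (3.6) if $\eta_0$ is small enough.

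(b) Lemma A1(ii) is no longer available. We construct instead a prior that nearly solves the equation $\nabla M=m\gamma_0$. Put $\varepsilon=\sqrt\eta$, which we take to be small.

*Step 1: inverting $F$ at low frequencies.* Define
$$
N_0(u)=\sup\frac{|u|}\pi,\qquad N_1(u)=\sup\frac{|u|+\|\nabla u\|}\pi.
$$
Let $\mathcal E$ be the Banach space of radial $C^1$ functions with $N_1(u)<\infty$.

Fix real radial Schwartz functions $K_1,J_1$ such that $\int K_1=1$, $\hat K_1$ has compact support, and $\hat J_1=1$ on that support. Let $K=\varepsilon^{-p}K_1(\cdot/\varepsilon)$ and $J=\varepsilon^{-p}J_1(\cdot/\varepsilon)$. Then $K*J=K$. By (A.2),
$$
N_i(K*u)\le CN_i(u)\ \ (i=0,1),\qquad N_1(K*u)\le\frac C\varepsilon N_0(u),\qquad N_0(K*u-u)\le C\varepsilon N_1(u),\tag{A.3}
$$
and the same bounds hold for $J$.

Let $Su=J*(u-F*u)$. By (A.3) and Lemma A1(i), $S$ has norm at most $C\eta/\varepsilon=C\varepsilon$ on $\mathcal E$. So $H=\sum_{j\ge0}S^j$ is well defined, and $N_1(Hq-q)\le C\varepsilon N_1(q)$.

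If $u=Hq$, then $q=u-J*u+J*F*u$. Convolving with $K$ gives
$$
F*K*Hq=K*q.\tag{A.4}
$$
Put $Uq=f*Hq$. Another application of Lemma A1(i) gives
$$
N_0(Uq-q)\le C\varepsilon N_1(q).\tag{A.5}
$$

*Step 2: a fixed point.* For a bounded continuous radial function $b$, let
$$
q_b(x)=-\int_{\|x\|}^\infty b(s)\pi'(s)\,ds.
$$
The map $b\mapsto q_b$ is linear, $q_1=\pi$, $\nabla q_b=b\nabla\pi$, and $N_1(q_b)\le(1+A)\sup|b|$.

On the closed set $\{b:\sup|b-1|\le1/2\}$ we have $q_b\ge\pi/2$. On this set define
$$
\Phi(b)=\frac{Uq_b}{q_b}=1+\frac{Uq_b-q_b}{q_b}.
$$
By (A.5) and linearity,
$$
\sup|\Phi(b)-1|\le C\varepsilon,\qquad\sup|\Phi(b_1)-\Phi(b_2)|\le C\varepsilon\sup|b_1-b_2|.
$$
So $\Phi$ has a fixed point $b$, and $|b-1|\le C\varepsilon$. Put $q=q_b$, $n=Uq=bq$ and $\gamma_1=\nabla\pi/q$. Then
$$
\nabla q=n\gamma_1,\qquad N_0(q-\pi)+N_0(n-\pi)\le C\varepsilon.
$$
We have $\gamma_1=(\pi/q)\gamma_0$ and $\nabla(\pi/q)=(\pi/q)(1-b\pi/q)\gamma_0$. Therefore
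$$
\langle x\rangle\|\gamma_1-\gamma_0\|+\langle x\rangle^2\|D\gamma_1-D\gamma_0\|\le C\varepsilon.\tag{A.6}
$$

*Step 3: the prior and its Bayes estimator.* Let $\tilde\pi=K*Hq$. It is smooth and radial, and it belongs to $\mathcal E$. By (A.3), $N_0(\tilde\pi-\pi)\le C\varepsilon$, so $\tilde\pi$ is positive. For this prior, (A.4) gives $M=K*q$, while $m=K*n$. By (2.1), its Bayes estimator is $x+\mu\gamma(x)$, where
$$
\gamma=\frac{K*(n\gamma_1)}{K*n}.
$$
Writing $m=K*\pi+K*(n-\pi)$ and using (A.3), we get $|m-\pi|\le C\varepsilon\pi$ and $\|\nabla m\|\le C\pi$. Also $\|D^2M\|\le C\pi/\varepsilon$, so $\gamma$ has bounded derivatives.

Let $e_x(z)=n(x-z)\{\gamma_1(x-z)-\gamma_1(x)\}$. At the point $x$,
$$
m(\gamma-\gamma_1)=\int K(z)e_x(z)\,dz,\qquad m\operatorname{div}\gamma=\int\nabla K(z)\cdot e_x(z)\,dz-(\gamma-\gamma_1)\cdot\nabla m.\tag{A.7}
$$
The mean value theorem, with (3.3), (A.2) and (A.6), gives
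$$
\|e_x(z)+\pi(x)D\gamma_0(x)z\|\le C(\varepsilon+\|z\|)\,\|z\|\,(1+\|z\|)^C\,\pi(x)\langle x\rangle^{-2}.\tag{A.8}
$$
Since $\|D\gamma_0\|\le C\langle x\rangle^{-2}$, the first identity in (A.7) yields $\|\gamma-\gamma_1\|\le C\varepsilon\langle x\rangle^{-2}$.

For the second identity, note that $\int z_j\,\partial K/\partial z_i\,dz=-\delta_{ij}$. Also, the right side of (A.8), integrated against $\|\nabla K\|$, is at most $C\varepsilon\pi(x)\langle x\rangle^{-2}$. Hence
$$
|m\operatorname{div}\gamma-\pi\operatorname{div}\gamma_0|\le C\varepsilon\pi\langle x\rangle^{-2}.
$$
Together with (A.6) and $|m-\pi|\le C\varepsilon\pi$, these bounds show that Lemma A2 applies with $C\varepsilon$ in place of $\varepsilon$. This proves (3.6) for $\eta_0$ small enough. □

From now on, constants may depend on $G$ and $h$. When (3.2) holds, we put $k=p-2-2\beta>0$.

**Proof of Lemma 3.2.** Let $I_j(w)=\int t^{-j/2}\phi_t(x)h(t)\,dt$, where $w=\|x\|^2$ and $0\le j\le3$. By (3.7), $I_j$ is positive and continuous on $[0,\infty)$. As $w\to\infty$, any bounded range of $t$ makes an exponentially small contribution. So (3.2) and the substitution $q=w/t$ give
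$$
I_j(w)\sim c\,w^{-(k+j)/2}\int_0^\infty q^{(k+j)/2-1}e^{-q/2}\,dq,\tag{A.9}
$$
with $c$ independent of $j$. Thus $I_j$ is bounded above and below by positive multiples of $\langle x\rangle^{-k-j}$. By (A.1), $\pi_h$ is $C^3$ and $\|D^j\pi_h\|\le CI_j(w/2)$. This proves (3.3). Clearly $\pi_h$ decreases to zero.

Next, $\gamma_0=-r_0(w)x/w$ with $r_0=wI_2/I_0$. The number $r_0(w)$ is the mean of the density proportional to $q^{p/2-2}e^{-q/2}h(w/q)$. By (3.1), this family has increasing likelihood ratio in $w$. So $r_0$ is non-decreasing, and by (A.9) its limit is $k$. Therefore
$$
2\operatorname{div}\gamma_0+\|\gamma_0\|^2=-4r_0'-\{2(p-2)-r_0\}\frac{I_2}{I_0}\le-\{2(p-2)-k\}\frac{I_2}{I_0}.
$$
Since $\beta>1-p/2$ means $k<2(p-2)$, this gives (3.4).

Before estimating $\eta$, we note that
$$
\text{(3.8) with }-p/2\le\beta<-1\quad\text{implies}\quad\Omega(y)\le Cy^{\beta+1}.\tag{A.10}
$$
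Indeed, in that case $E[1+V/\mu;\,V>v]\le Cv^{\beta+1}$ for all $v>0$, and
$$
\Omega(y)\le\frac p2\,y^{-p/2}\int_0^yv^{p/2-1}E[1+V/\mu;\,V>v]\,dv.
$$

The first term of (3.5) tends to zero by dominated convergence. For the second term, we estimate the ratio $\Pi(\rho)/\{\rho^p\pi_h(\rho)\}$ in three cases.

- If $\beta>-1$, the ratio is bounded, and $\Omega(y)\to0$ by dominated convergence.
- If $\beta=-1$, the ratio is $O(1+\log\rho)$. For $y\ge1$ we have $\omega(V/y)\log y\le C+\log^+V$, so $\Omega(y)\log y\to0$ by dominated convergence.
- If $\beta<-1$, the ratio is $O(\rho^{-2\beta-2})$, and (A.10) bounds the term by $C\sigma^{\beta+1}$.

In each case $\eta(\pi_h,\sigma)\to0$. □

**Proof of Lemma 3.3.** Put $d(x)=\delta_h(x)-x$ and $k_*=2(p-2)$.

*Step 1: local bounds on $r$.* Minimaxity gives $E_\theta\|d\|^2\le-2E_\theta[Z\cdot d]$, and hence $E_\theta\|d\|^2\le4p\mu$. Average over $\theta\sim N(x_0,tI_p)$, with $t\ge1$. Given $V$, we then have $X\sim N(x_0,(t+V)I_p)$ and $E[Z\mid X,V]=V(X-x_0)/(t+V)$. Thus
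$$
E\big[\phi_{t+V}*\|d\|^2(x_0)\big]\le-2E\Big[\frac V{t+V}(X-x_0)\cdot d(X)\Big].\tag{A.11}
$$

Let $Q(t)=\sup_x\phi_t*\|d\|^2(x)$, which is non-increasing in $t$. Since $\phi_{t+v}\ge(1+v)^{-p/2}\phi_t$, the left side of (A.11) is at least $c\,\phi_t*\|d\|^2(x_0)$. It is also at most $4p\mu$, so $Q(t)<\infty$. By the Cauchy–Schwarz inequality given $V$, the right side is at most $2\mu\sqrt{pQ(t)/t}$. Taking the supremum over $x_0$ gives $Q(t)\le C/t$.

Define $R_1(y)=E[r(y\chi_p^2)]$ and $R_2(y)=E[r^2(y\chi^2_{p-2})]$. Then
$$
R_2(y)=(p-2)\,y\,\phi_y*\|d\|^2(0),\qquad R_1(y)\le\sqrt{p\,y\,Q(y)}.
$$
So both functions are bounded for $y\ge1$. The $\chi^2_{p-2}$ density is bounded below on $[1,2]$, and $r(w)\le w$. Consequently
$$
\sup_{y>0}\int_y^{2y}\{r(w)+r^2(w)\}\frac{dw}w<\infty.\tag{A.12}
$$

*Step 2: an integral inequality.* With $x_0=0$, (A.11) reads
$$
E\Big[\frac{R_2(t+V)}{t+V}\Big]\le k_*E\Big[\frac{V\,R_1(t+V)}{t+V}\Big].
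$$
Integrate over $1\le t\le b$. The integral of the left side is at least
$$
\int_1^bR_2(y)\frac{dy}y-CE[\log(1+V)].
$$
The integral of the right side is at most
$$
k_*\int_1^bR_1(y)\,E[V;V\le y]\frac{dy}y+C\mu\log2,
$$
because $b+V\le2\max(b,1+V)$.

Let $\tau(y)=E[V(1+pV/y)^{-p/2}]$. This function is positive, non-decreasing and at most $\mu$. We have
$$
E[V;V\le y]-\tau(y)\le\frac{p^2}{2y}E[V^2;V\le y],
$$
and the integral of the right side against $dy/y$ is $p^2\mu/2$. Hence, uniformly in $b\ge1$,
$$
\int_1^bR_2\frac{dy}y\le k_*\int_1^bR_1\,\tau\,\frac{dy}y+C.
$$

Let $u$ be $r$ or $r^2$, and let $\zeta>0$. By (A.12), the integral of $\{u(\zeta y)-u(y)\}/y$ over any compact interval of $(0,\infty)$ is at most $C(1+|\log\zeta|)$ in absolute value. Averaging over a chi-square variable $\zeta$ shows that the integrals of $(R_2-r^2)/y$ and $(R_1-r)/y$ over such intervals are uniformly bounded. By the second mean value theorem, so are those of $(R_1-r)\tau/y$. We conclude that
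$$
\int_1^br\,(r-k_*\tau)\frac{dw}w\le C\qquad\text{for all }b\ge1.\tag{A.13}
$$

*Step 3: proof of (a).* Let $\ell(w)=-x\cdot\nabla M(x)/M(x)\ge0$. By (2.1), $r=(\mu M/m)\,\ell=E_w[V]\,\ell$. With $y=v+t$,
$$
\frac{\partial}{\partial v}\log\phi_{v+t}(x)=\frac w{2y^2}-\frac p{2y}\ge-\frac p{2(y+w/p)}\ge-\frac p{2(v+w/p)}.
$$
So the law of $V$ under $E_w$ has a non-decreasing density with respect to $(1+pv/w)^{-p/2}dG(v)$. The covariance inequality gives
$$
E_w[V]\ge\frac{\tau(w)}{E[(1+pV/w)^{-p/2}]}\ge\tau(w).
$$
It follows that
$$
r(r-k_*\tau)\ge k_*\tau(r-k_*\tau)\ge k_*\tau^2(\ell-k_*).
$$

Since $\tau^{-2}$ is positive and non-increasing, the second mean value theorem gives $b'\in[1,b]$ such that
$$
\int_1^b(\ell-k_*)\frac{dw}w=\tau(1)^{-2}\int_1^{b'}\tau^2(\ell-k_*)\frac{dw}w.
$$
By (A.13), the right side is bounded above uniformly in $b$. For $b=\rho^2$, the left side equals $2\log\{M(1)/M(\rho)\}-2k_*\log\rho$. This proves (a).

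*Step 4: proof of (b).* The asymptotic formula (A.9) uses neither (3.1) nor (3.7), so $\pi_h(\rho)\sim c\rho^{-k}$.

Condition (3.8) needs proof only for $\beta<-1$, and we may then take $h$ to be a probability density. Split $m=m_1+m_2$ into the contributions of $\{v\ge t\}$ and $\{v<t\}$. By (A.12), each interval $[y,2y]$ contains a point $w$ with $r(w)\le C$. At this point (2.4) gives
$$
wm_1/2\le rm\le C(m_1+m_2),
$$
so $ym_1\le Cm_2$ for large $y$.

For $v<t$ we have $\phi_{v+t}(x)\le\phi_t(x/\sqrt2)$. Hence $m_2\le\pi_h(x/\sqrt2)\le Cy^{\beta+1-p/2}$. Restricting to $t\le y<v\le2y$ gives $m_1\ge cy^{-p/2}P(y<V\le2y)$ for large $y$. Thus $P(y<V\le2y)\le Cy^\beta$, and summing over dyadic intervals proves (3.8).

Finally, suppose that $\beta<1-p/2$, so that $k>k_*$. Splitting $F*\pi_h$ according to whether $\theta\in B_{\rho/2}$, and using (A.1), we get
$$
M(\rho)\le\pi_h(\rho/2)+C\rho^{-p}\Pi(\rho)\Omega(\rho^2).
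$$
The first term is $O(\rho^{-k})$. If $\beta\ge-1$, the second is $O(\rho^{-k}\log\rho)$, since $\Omega\le2$. If $\beta<-1$, then $\Pi$ is bounded, and (A.10) applies with $\beta'=\max(\beta,-p/2)<1-p/2$. The second term is then $O(\rho^{2\beta'+2-p})$. In all cases $M(\rho)=o(\rho^{-k_*})$, which contradicts (a). □

**Proof of Lemma 3.4.** For $s>1$ and $u\ge t$, (3.1) gives $h(t)h(su)\le h(u)h(st)$. Letting $u\to\infty$ shows that $h(st)\ge s^\beta h(t)$. So $h$ is non-decreasing, and $\varphi(t)=th'(t)/h(t)$ is non-negative and non-increasing where $h>0$.

Extend $h$ by zero to $(-\infty,0]$. The substitution $q=w/(v+t)$ gives
$$
r(w)=\frac{\iint vq\;q^{p/2-2}e^{-q/2}h(w/q-v)g(v)\,dq\,dv}{\iint q^{p/2-2}e^{-q/2}h(w/q-v)g(v)\,dq\,dv}.
$$
The quantity $w^{-\beta}h(w/q-v)$ tends to $c_hq^{-\beta}$, and it is at most $C(1+q^{-\beta})$ for $w\ge1$. By dominated convergence, $r(w)\to k\mu$.

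To prove monotonicity we may assume $h(0+)=0$, since we can replace $h$ by $h(t)e^{-\varepsilon/t}$ and let $\varepsilon\downarrow0$. Then $h$ is locally absolutely continuous on $\mathbb R$ with $h'\ge0$, so Tonelli's theorem justifies differentiating both integrals. With $\Lambda=V/(V+T)$, we obtain, for almost every $w$,
$$
r'(w)=\operatorname{Cov}_w\Big(\Lambda,\ \frac{\varphi(T)}{1-\Lambda}\Big).
$$
Both arguments are non-decreasing functions of $(\Lambda,1/T)$, because $\varphi\ge0$.

The FKG inequality [7] states that coordinatewise non-decreasing functions have non-negative covariance, when it exists, under any density $\nu$ with $\nu(y)\nu(z)\le\nu(y\wedge z)\nu(y\vee z)$. The density of $(\Lambda,1/T)$ at $(\lambda,s)$ is a function of $\lambda$, times a function of $s$, times
$$
e^{w\lambda s/2}\,g\Big(\frac\lambda{(1-\lambda)s}\Big).
$$
It satisfies the FKG condition, since $g$ satisfies (3.1). Hence $r'\ge0$. □
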